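# The Form Factor for Arbitrary Level Repulsion: an Urn Formula and the Complete Long Time Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the leading correction to the adiabatic approximation, and for matrix elements independent of the spectrum, the friction exerted by a chaotic quantum system on the time scale $\tau$ is an integral $I_\beta(\tau)$ of the spectral form factor. This function is studied for the circular $\beta$-ensemble in the limit of infinitely many levels, for every $\beta>0$. The pair correlation function is proved to be proportional to $|x|^\beta$ times the characteristic function of a time average of an explicit birth and death chain. For even $\beta$ the chain is the Bernoulli–Laplace urn, and $I_\beta$ vanishes after exactly $\beta/2$ Heisenberg times. For every other $\beta$ it decays like $\tau^{-\beta}$, with an explicit nonzero amplitude. Its asymptotic expansion is established to all orders. Clusters of $n$ levels contribute the powers $\tau^{-\beta n(n-1)/2-n+2-2j}$, $j\ge0$. For irrational $\beta$ there are no logarithms, and the leading amplitude of every cluster is found in closed form and is nonzero.

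## 1 Introduction

A slow particle coupled to a fast chaotic system loses energy at a rate fixed by the time integral of the autocorrelation function of the force [1]. If the fast system has a discrete quantum spectrum, this integral vanishes at infinite time. To this order friction is a transient, and the correlations between the levels decide how it disappears. The question studied here is how it disappears when the exponent $\beta$ of level repulsion is arbitrary.

Auslaender and Fishman [2] treated a model in which the matrix elements of the force are independent of the spectrum. Let energy be measured in mean level spacings and time in Heisenberg times, and let $R_\beta$ be the pair correlation function. In their units the finite time friction is

$$
I_\beta(\tau)=\int_0^\infty R_\beta(x)\,\frac{\sin 2\pi\tau x}{\pi x}\,dx,
\qquad I_\beta'(\tau)=K_\beta(\tau)-1\quad(\tau>0), \tag{1}
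$$

where $K_\beta$ is the form factor. Here (1), read as the Fourier transform of a tempered distribution, is taken as the definition for all $\beta$.

They found that $I_1$ decays like $1/(12\tau)$, while $I_2$ and $I_4$ vanish beyond $\tau=1$ and $\tau=2$. For other $\beta$ they replaced $R_\beta$ by a Wigner surmise for the nearest neighbor spacing. This gave the decay $\tau^{-\beta}$ except at even $\beta$, and they asked for a better explanation of the exception.

For $\beta=1,2,4$ the function $R_\beta$ is classical [3]. For even $\beta$ Forrester expressed it as a $\beta$-fold integral [4], which implies the vanishing of $I_\beta$ beyond $\beta/2$. For rational $\beta$ there is the formula conjectured by Haldane and proved in [5], an integral whose dimension depends on the numerator and denominator of $\beta/2$. Its short time behavior was analyzed in [6].

The limiting point process $\mathrm{Sine}_\beta$ exists for all $\beta$ [7]. Qu and Valkó [8] expressed its pair correlation through a diffusion. Assiotis and Najnudel [9] expressed its correlation functions through a random entire function, which gives their leading behavior at short distances. The form factor for general $\beta$ has been studied numerically [10]. The law $R_\beta\propto|x|^\beta$ does not by itself determine the decay of $I_\beta$, because oscillations of $R_\beta$ at large distances can produce singularities at integer times.

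Three results are proved below, each for all $\beta>0$.

1. The function $R_\beta$ is expressed through a reversible Markov chain on the integers, with jump rates $(\beta/2\mp k)^2$ (Theorem 1). The chain is confined to a finite set exactly when $\beta$ is even.
2. The function $R_\beta$ has an expansion to all orders at short distances, with one series of exponents for each size of a cluster of levels (Theorem 2). For irrational $\beta$ the leading amplitude of each series is evaluated.
3. This expansion gives the pointwise long time behavior of $I_\beta$ and $K_\beta$ to all orders (Theorem 3). In particular, the decay $\tau^{-\beta}$ predicted in [2] holds for the true ensembles whenever $\beta$ is not even.

To my knowledge the urn formula, the expansions for general $\beta$ and the cluster amplitudes are new. The tools come from earlier work. The starting point is the model of Killip and Nenciu [11], with the relative phase of Killip and Stoiciu [7]. Chains with these rates appear in a different context in [12]. The sector coordinates of Section 3 are those of Hepp [13], and the contour relations are of the type used by Dotsenko and Fateev [14].

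In Section 2 the urn formula is derived and used to show that distant levels are negligible at long times. In Section 3 the contribution of nearby levels is calculated. The results are discussed in Section 4.

## 2 A random matrix model for arbitrary $\beta$

Throughout, $\theta=\beta/2$ and $\langle\cdot\rangle$ denotes an average. Constants may depend on $\beta$.

### 2.1 The circular ensemble

Let $N\ge4$ levels lie on the circle $\mathbb R/N\mathbb Z$ with density proportional to

$$
\prod_{i<j}|\sigma(x_i-x_j)|^\beta,\qquad \sigma(x)=\frac N\pi\sin\frac{\pi x}N .
$$

Their correlation functions are denoted by $R^N_n$, so that $R_1^N=1$. Let $Z_M$ be the characteristic polynomial of the ensemble with $M$ levels, placed on the unit circle.

The following theorem of Killip and Nenciu [11] will be used. Let $\alpha_0,\dots,\alpha_{M-1}$ be independent. For $j<M-1$ let $\alpha_j$ have density $\frac\nu\pi(1-|\alpha|^2)^{\nu-1}$ in the unit disc, with $\nu=\theta(M-1-j)$. Let $\alpha_{M-1}$ be uniform on the unit circle, which is the case $\nu=0$. Then, in law as a function of $z$ on the unit circle,

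$$
|Z_M(z)|=\prod_{j=0}^{M-1}|1-\alpha_jB_j(z)|,\qquad
B_0=z,\quad B_{j+1}=z\,m_{\alpha_j}(B_j),\quad m_\alpha(B)=\frac{B-\bar\alpha}{1-\alpha B}. \tag{2}
$$

Rotation invariance of the $\alpha_j$ and Gauss's hypergeometric sum give

$$
\langle|Z_M(1)|^{2b}\rangle=\prod_{j=0}^{M-1}\frac{\Gamma(1+j\theta)\,\Gamma(1+2b+j\theta)}{\Gamma(1+b+j\theta)^2}. \tag{3}
$$

Write $G_j=\Gamma(1+j\theta)$. The normalization of the ensemble is Dyson's integral $G_N/G_1^N$ [4]. Integrating out $N-n$ levels gives

$$
R_n^N(x_1,\dots,x_n)=c_n^N\prod_{i<j}|2\pi\sigma(x_i-x_j)|^\beta\,
\frac{\big\langle\prod_j|Z_{N-n}(e^{2\pi ix_j/N})|^\beta\big\rangle}{\langle|Z_{N-n}(1)|^{n\beta}\rangle}, \tag{4}
$$

where

$$
c_n^N=\frac{N!}{(N-n)!\,N^{n+\theta n(n-1)}}\,\frac{G_1^n\,G_{N-n}}{G_N}\,\langle|Z_{N-n}(1)|^{n\beta}\rangle .
$$

For $b=n\theta$ the product (3) telescopes, and Stirling's formula yields

$$
c_n^N\longrightarrow c_n=\theta^{\theta n(n-1)}\,G_1^n\prod_{j=0}^{n-1}\frac{G_j}{G_{n+j}} . \tag{5}
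$$

By Hölder's inequality the last ratio in (4) is at most one. Hence each $R^N_n$ is bounded on bounded sets, uniformly in $N$.

Define $R_\beta(x)=\lim_N R_2^N(0,x)$. The existence of this limit is part of Theorem 1. By the bounds just noted and the convergence proved in [7], it is the pair correlation function of $\mathrm{Sine}_\beta$ at unit density.

### 2.2 The urn formula

For $a>0$ let $\xi_t$ be the Markov chain on $\mathbb Z$ with generator

$$
(\mathcal Af)_k=(a-k)^2(f_{k+1}-f_k)+(a+k)^2(f_{k-1}-f_k). \tag{6}
$$

One has $\mathcal Ak=-4ak$ and $\mathcal Ak^2=(2-8a)k^2+2a^2$. The second identity excludes explosion. The chain is reversible with respect to the probability distribution

$$
p_k=\binom{2a}{a+k}^2\Big/\binom{4a}{2a}.
$$

The normalization follows from Parseval's identity and the Fourier series

$$
|1+B|^{2a}=\sum_k\binom{2a}{a+k}B^k,\qquad |B|=1. \tag{7}
$$

Since $p_k=O(|k|^{-2-4a})$, the first absolute moment is finite. Start the chain from $p$ and put

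$$
Y=\int_0^\infty\theta e^{-\theta t}\,\xi_t\,dt .
$$

**Theorem 1.** *For all $\beta>0$ and $a>0$, locally uniformly in real $\lambda$,*

$$
\lim_{M\to\infty}\frac{\langle|Z_M(1)|^{2a}\,|Z_M(e^{i\lambda/M})|^{2a}\rangle}{\langle|Z_M(1)|^{4a}\rangle}=\langle e^{i\lambda Y}\rangle . \tag{8}
$$

*In particular, with $a=\beta/2$,*

$$
R_\beta(x)=c_2\,|2\pi x|^\beta\,\langle e^{2\pi ixY}\rangle,\qquad
c_2=\frac{(\beta/2)^\beta\,\Gamma(1+\beta/2)^3}{\Gamma(1+\beta)\,\Gamma(1+3\beta/2)} . \tag{9}
$$

*Proof.* The first step is an identity at finite $M$. For $|B|=1$ and integer $l$ let

$$
g_l(B)=|1-\alpha B|^{2a}\,m_\alpha(B)^l=B^l\,(1-\alpha B)^{a-l}\,(1-\bar\alpha\bar B)^{a+l}, \tag{10}
$$

with Fourier coefficients $\hat g_l(k)$. Let $\alpha$ have the distribution with parameter $\nu$. Because $g_l(B)/B^l$ depends only on $\alpha B$, the average over the phase of $\alpha$ is an autocorrelation. Thus

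$$
\langle g_l(B')\overline{g_l(B)}\rangle=\kappa_\nu\sum_kP_\nu(l,k)\,(B'/B)^k,
$$

where

$$
P_\nu(l,k)=\frac{\langle|\hat g_l(k)|^2\rangle}{\kappa_\nu},\qquad \kappa_\nu=\langle|1-\alpha|^{4a}\rangle .
$$

The modulus of $g_l$ does not depend on $l$. By Parseval's identity $P_\nu$ is therefore a stochastic matrix, and by (7), $P_0(0,k)=p_k$.

Now put

$$
F_j(l)=\Big\langle\Big(\frac{B_j(z)}{zB_j(1)}\Big)^l\prod_{i<j}|1-\alpha_iB_i(z)|^{2a}\,|1-\alpha_iB_i(1)|^{2a}\Big\rangle .
$$

Then $F_0=1$, and averaging over $\alpha_j$ gives

$$
F_{j+1}(l)=\kappa_\nu\sum_kP_\nu(l,k)\,z^kF_j(k),\qquad \nu=\theta(M-1-j).
$$

Evaluating $F_M(0)$ and dividing by its value at $z=1$, one obtains

$$
\frac{\langle|Z_M(1)|^{2a}|Z_M(z)|^{2a}\rangle}{\langle|Z_M(1)|^{4a}\rangle}=\big\langle z^{\eta_0+\dots+\eta_{M-1}}\big\rangle . \tag{11}
$$

Here $\eta_0$ has law $p$, and $\eta_j$ is drawn from $P_{\theta j}(\eta_{j-1},\cdot)$.

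The second step shows that every $\eta_j$ has law $p$. The modulus of $\hat g_l(k)$ depends only on $|\alpha|$, so take $0\le\alpha<1$. The function

$$
|B+B'-\alpha-\alpha BB'|^{2a}=|1-\alpha B|^{2a}\,|m_\alpha(B)+B'|^{2a}
$$

is real and symmetric in $B,B'$. Its coefficients of $B^kB'^{-l}$ and $B^lB'^{-k}$ are therefore complex conjugates. By (7) the first of them is $\binom{2a}{a+l}\hat g_l(k)$. Taking squared moduli gives $p_lP_\nu(l,k)=p_kP_\nu(k,l)$, which proves the claim.

The third step is the limit. For fixed $l$ the function (10) is bounded, and

$$
g_l(B)/B^l=1-(a-l)\alpha B-(a+l)\bar\alpha\bar B+O(|\alpha|^2).
$$

Since $\langle|\alpha|^2\rangle=1/(\nu+1)$ and $\langle|\alpha|^3\rangle=O(\nu^{-3/2})$, it follows that

$$
P_\nu(l,l\pm1)=\frac{(a\mp l)^2}{\nu}+O(\nu^{-3/2}),\qquad
\sum_{|k-l|\ge2}P_\nu(l,k)=O(\nu^{-3/2}).
$$

Assign to step $j$ the time $t=\theta^{-1}\log(j/M)$, so that the step lasts $(1+o(1))/(\theta j)$. On any interval $[-t_0,0]$ the successive jump times and states converge in law to those of the stationary chain (6). That chain does not explode, so the paths converge.

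The steps before time $-t_0$ contribute $O(e^{-\theta t_0})$ in mean absolute value to $M^{-1}\sum_j\eta_j$, by stationarity. Hence

$$
\frac1M\sum_{j<M}\eta_j\ \Longrightarrow\ \int_{-\infty}^0\theta e^{\theta t}\xi_t\,dt .
$$

By reversibility the limit has the law of $Y$. Now (11) gives (8), and (4), (5) give (9). ∎

For $\beta=2$ the limit (8) is known to be governed by a Painlevé V equation [15]. From now on $a=\theta$.

Formula (9) can be tested against the classical ensembles. For $\beta>1/2$ the identities following (6) give $\langle Y^2\rangle=\beta^2/(40\beta-20)$. The values $1/20$, $1/15$ and $4/35$ at $\beta=1,2,4$ reproduce the known second terms of $R_\beta$ [3].

### 2.3 The contribution of distant levels

For $k$ in the support of $p$, let $\phi_k(\lambda)$ be the average of $e^{i\lambda Y}$ for the chain started at $k$. Put $\Phi=\sum_kp_k\phi_k$. Conditioning on the first jump gives, with $\nu_k=2(k^2+\theta^2)$,

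$$
\phi_k(\lambda)=\frac{e^{i\lambda k}}{\theta\lambda^{\nu_k/\theta}}\int_0^\lambda\mu^{\nu_k/\theta-1}e^{-i\mu k}\sum_\pm(\theta\mp k)^2\phi_{k\pm1}(\mu)\,d\mu .
$$

Thus each $\phi_k$ is smooth for $\lambda>0$, and

$$
\lambda\phi_k'=i\lambda k\,\phi_k+\theta^{-1}(\mathcal A\phi)_k . \tag{12}
$$

For even $\beta$ this is a finite system. Otherwise the following estimate is needed.

**Lemma 1.** *For every $D$ there are $C$ and $k_0$ such that $|\phi_k(\lambda)|\le C(1+|k|\lambda)^{-D}$ for $|k|\ge k_0$ and all $\lambda>0$.*

*Proof.* By symmetry take $k>0$. Put $\Lambda=k\lambda$, which may be assumed large.

Suppose first that $\lambda\ge k^3$, and fix an integer $d$. Condition on the sequence of visited states and on all jump times except $t_1,t_3,\dots,t_{2d-1}$. These $d$ times are then independent, and each enters $Y$ through a term $\pm e^{-\theta t_{2i-1}}$.

The time $t_{2i-1}$ ranges over an interval of length $\delta_i=t_{2i}-t_{2i-2}$, where $t_0=0$. Its density is proportional to $e^{bt}$ with $|b|\le Ck$, and is at most $|b|+1/\delta_i$. One integration by parts bounds its factor in $\phi_k$ by

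$$
C\,(k+1/\delta_i)\,e^{\theta t_{2i}}/\lambda .
$$

Given the states, the $\delta_i$ are independent. For large $k$ each is a sum of two exponential variables with rates in $[k^2,4k^2]$, so $\langle(k+1/\delta_i)e^{d\theta\delta_i}\rangle\le C_dk^2$. Therefore

$$
|\phi_k(\lambda)|\le C_d\,(k^2/\lambda)^d\le C_d\,\Lambda^{-d/4}.
$$

Suppose next that $\lambda\le k^3$. Put $h=\Lambda^{-2/5}$ and consider the intervals $[jh,(j+1)h]$ for $0\le j<\lfloor\Lambda^{1/5}\rfloor$. Let

$$
\ell_j=\sup\{t\le h:\ \xi_{jh+t}=\xi_{jh}\}.
$$

On $[jh,jh+\ell_j)$ the path is a loop. Reverse this loop in time and leave the rest of the path unchanged. The operation preserves $\ell_j$ and the time spent in each state. It also preserves the number of jumps along each directed bond, because a loop on $\mathbb Z$ crosses every bond equally often in both directions.

These reversals are thus commuting involutions that preserve the law of the path. Averaging over them gives

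$$
|\phi_k(\lambda)|\le\Big\langle\prod_j\big|\cos(\lambda e^{-\theta jh}\Delta_j)\big|\Big\rangle, \tag{13}
$$

where

$$
\Delta_j=\frac\theta2\int_0^{\ell_j}\big(e^{-\theta t}-e^{-\theta(\ell_j-t)}\big)(\xi_{jh+t}-\xi_{jh})\,dt .
$$

As $\Lambda\to\infty$ one has $h\to0$ and $k^2h\ge k^{2/5}\to\infty$. The chain has unit jumps, drift $-4\theta\xi$ and variance rate $2(\xi^2+\theta^2)$. Condition on $\xi_{jh}$, and let $\xi_{jh}/k\to v\in[\frac12,2]$. By the martingale invariance principle, $(\xi_{jh+hu}-\xi_{jh})/(k\sqrt h)$ converges to $\sqrt2\,vW_u$, where $W$ is a Brownian motion. Jointly, $\ell_j/h$ converges to the last zero $g$ of $W$ in $[0,1]$. Since $\lambda kh^{5/2}=1$,

$$
\lambda\Delta_j\ \Longrightarrow\ \frac{v\theta^2}{\sqrt2}\int_0^g(g-2u)\,W_u\,du .
$$

Given $g$, the limit is a nondegenerate Gaussian variable. Hence there is $c>0$ such that, for large $\Lambda$, the $j$th factor in (13) has conditional mean at most $1-c$ whenever $\xi_{jh}\in[k/2,2k]$.

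By the martingale Bernstein inequality, the probability of leaving $[k/2,2k]$ before time $\Lambda^{-1/5}$ is at most

$$
2\exp\big[-ck^2/(k^2\Lambda^{-1/5}+k)\big].
$$

Since $\Lambda^{1/5}\le k$, it follows that $|\phi_k(\lambda)|\le Ce^{-c\Lambda^{1/5}}$. ∎

Let $\chi$ be a smooth compactly supported function on $[0,\infty)$ that equals one near zero.

**Lemma 2.** *(a) For every $j$, the function $(\lambda\partial_\lambda)^j\Phi$ exists for $\lambda>0$ and is bounded on bounded intervals.*

*(b) For every real $s$ the distribution*

$$
U^s(\tau)=\int_0^\infty(1-\chi(\lambda))\,\lambda^s\,\Phi(\lambda)\,e^{-i\lambda\tau}\,d\lambda
$$

*is smooth outside the integers. For large $|\tau|$ it is continuous and decays faster than any power.*

*Proof.* (a) Let $Q(\lambda,k)$ be a polynomial. By (12) and reversibility,

$$
\lambda\partial_\lambda\sum_kp_k\,Q\,\phi_k=\sum_kp_k\,\big(\lambda\partial_\lambda Q+i\lambda kQ+\theta^{-1}\mathcal AQ\big)\,\phi_k .
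$$

Lemma 1 justifies the differentiation and the summation by parts. The operator $\mathcal A$ does not raise the degree in $k$. Starting from $Q=1$, one therefore meets only polynomials in $\lambda$ and $\lambda k$. The resulting sums are bounded by Lemma 1.

(b) Define $U_k^s$ with $\phi_k$ in place of $\Phi$. The transform of (12) is

$$
i(\tau-k)\,U_k^s=\big((s+\theta^{-1}\mathcal A)\,U^{s-1}\big)_k-\int_0^\infty\chi'\,\lambda^s\phi_k\,e^{-i\lambda\tau}\,d\lambda . \tag{14}
$$

On the support of $\chi'$, (12) gives $|\partial_\lambda^d\phi_k|\le C_d(1+k^2)^d$. The last term in (14) is thus smooth and of order $((1+k^2)/|\tau|)^d$ for every $d$.

Apply (14) $d$ times. The remaining terms $U_l^{s-d}$ have bounded continuous derivatives of every order less than $d-s-1$. Hence each $U_k^s$ is smooth outside finitely many integers. If $|k|\le|\tau|^{1/4}$ and $|\tau|$ is large, each application gains a factor $C|\tau|^{-1/2}$, so that $U_k^s=O(|\tau|^{-d/2})$.

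For large $|k|$, Lemma 1 shows that the defining integral and any fixed number of its derivatives converge absolutely and are $O(|k|^{-D})$, with $D$ arbitrary. Summing with the weights $p_k$ proves (b). ∎

## 3 The long time behavior determined by clusters of levels

For $n\ge2$ let

$$
\gamma_n=\beta\binom n2+n-2,\qquad E_\beta=\{\gamma_n+2j:\ n\ge2,\ j\ge0\}.
$$

The first values are $\gamma_2=\beta$, $\gamma_3=3\beta+1$ and $\gamma_4=6\beta+2$. The *multiplicity* of $\gamma\in E_\beta$ is the number of pairs $(n,j)$ that represent it. For irrational $\beta$ all multiplicities are one. In that case put $[j]=\sin\pi\theta j$ and

$$
b_n=c_n\,\frac{[n-1]}{[n]}\prod_{j=1}^{n-2}\frac{\Gamma(1+(j+1)\theta)^2\,\Gamma(j\theta)\,[j]^2}{\Gamma(2+(n+j)\theta)\,\Gamma(\theta)\,[n+j]} . \tag{15}
$$

**Theorem 2.** *For every $\beta>0$, as $x\downarrow0$,*

$$
R_\beta(x)\sim\sum_{\gamma\in E_\beta}x^\gamma\,Q_\gamma(\log x), \tag{16}
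$$

*where $Q_\gamma$ is a polynomial of degree less than the multiplicity of $\gamma$. The expansion may be differentiated any number of times. If $\beta$ is irrational, the coefficient of $x^{\gamma_n}$ is*

$$
A_n=2^{n-1}(2\pi)^{\beta\binom n2}\,b_n\cos\frac{\pi\gamma_n}2 . \tag{17}
$$

The proof occupies the next two subsections.

### 3.1 The exponents

Fix one level at the origin. Order the others by their distance $|y|$ from it, so that $|y_1|<\dots<|y_{N-1}|$. Their density is $R_2^N(0,y)$. The expansion will be read from the poles of

$$
\mathcal M_N(s)=\Big\langle\sum_{|y_l|<1}|y_l|^s\Big\rangle=2\int_0^1x^sR_2^N(0,x)\,dx .
$$

Fix an integer $n_0$ and put $r=\min(1,|y_{n_0}|)$, with $r=1$ if $n_0\ge N$. Levels with $|y|<r$ are called inner, and the others outer. The effect of the outer levels is measured by

$$
S=\Big|\,r\sum_{\rm outer}\frac\pi N\cot\frac{\pi y}N\,\Big|+\sum_{\rm outer}\frac{r^2}{|y|^2} .
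$$

**Lemma 3.** *Uniformly in $N$, every moment of $S$ is bounded, and $\mathrm{Prob}(r<t)\le Ct^{n_0}$ for $t\le1$.*

*Proof.* The second claim follows from the local boundedness of $R^N_{n_0+1}$.

For the first, list the levels around the circle as $0=x_0<x_1<\dots<x_N=N$. Their joint density is log-concave. The gaps $d_i=x_i-x_{i-1}$ have mean one by cyclic symmetry, and hence bounded second moments by log-concavity.

Since $(-\log\sigma)''=\sigma^{-2}\ge x^{-2}$, the Hessian of the negative logarithm of the density dominates the form $\beta\sum_i(\delta d_i)^2/d_i^2$. The Brascamp–Lieb inequality bounds a variance by the mean of the inverse Hessian evaluated on the gradient [16]. It gives

$$
\mathrm{Var}\,x_j\le\beta^{-1}\sum_{i\le j}\langle d_i^2\rangle\le Cj .
$$

The same holds with $N-j$ in place of $j$. For a log-concave variable, every centered $L^q$ norm is at most $C_q$ times the standard deviation [16]. Thus, with $j_*=\min(j,N-j)$,

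$$
\varepsilon_j:=|x_j-j|/j_*\qquad\text{satisfies}\qquad\|\varepsilon_j\|_q\le C_q\,j_*^{-1/2}.
$$

Put $w_j=r/|x_j|\le1$ for outer levels and $w_j=0$ for inner ones. From $j_*\le|x_j|+j_*\varepsilon_j$ one obtains

$$
w_j\le\frac1{j_*}+w_j\varepsilon_j\le\frac{1+\varepsilon_j}{j_*}+\varepsilon_j^2 .
$$

Hence $\|w_j\|_q\le C_q/j_*$, which controls the second sum in $S$.

In the first sum, replacing $x_j$ by $j$ changes the term by at most $Cw_j\varepsilon_j$. The norm of this error is $O(j_*^{-3/2})$, which is summable. Finally $\sum_{j=1}^{N-1}\cot(\pi j/N)=0$, and the fewer than $n_0$ inner indices contribute $O(1)$. ∎

An elementary continuation will be used several times. Call an integrable function $\mathcal G$ on $[-1,1]^m$ *regular with constant $L$* if the following holds. Whenever some of its variables lie in $[-\frac34,\frac34]$, it is smooth in those variables, and its derivatives of order $d$ in them are bounded by $C_dL^d|\mathcal G|$. For such a function consider

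$$
F(z)=\int_{[-1,1]^m}\prod_i|u_i|^{z_i-1}\,\mathcal G(u)\,du,\qquad \mathrm{Re}\,z_i>0. \tag{18}
$$

Split each variable by a smooth partition of unity into the regions $|u_i|<\frac34$ and $|u_i|>\frac12$. In the first region use

$$
\int|u|^{z-1}f(u)\,du=\frac1{z(z+1)\cdots(z+2d-1)}\int|u|^{z+2d-1}f^{(2d)}(u)\,du . \tag{19}
$$

The last integral is holomorphic for $\mathrm{Re}\,z>-2d$. It vanishes at the odd negative integers in that range, since there $|u|^{z+2d-1}$ is a polynomial of degree less than $2d$.

So $F$ is meromorphic, with at most simple poles on the hyperplanes $z_i=0,-2,-4,\dots$. Its residue on $z_i=0$ is twice the continued integral over the other variables at $u_i=0$.

**Lemma 4.** *The function $\mathcal M_N$ is meromorphic in the plane. Its poles lie at $s=-1-\gamma$ with $\gamma\in E_\beta$, and their orders are at most the multiplicities. In every vertical strip, outside fixed neighborhoods of these points, it is bounded uniformly in $N$.*

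*Proof.* Work in $\mathrm{Re}\,s>-D$ with $D\ge2$, and take $n_0>2D$. The outer levels contribute a holomorphic function bounded by $\langle r^{-D}S\rangle$, which is uniformly finite by Lemma 3.

Condition on the outer levels. This fixes $r$ and the number $m<n_0$ of inner levels. The latter range over $(-r,r)$ with the weight of the ensemble. Introduce the coordinates

$$
y_i=r\,u_iu_{i+1}\cdots u_m,\qquad u\in[-1,1]^m. \tag{20}
$$

The Jacobian supplies the power $|u_i|^{i-1}$. The repulsion among $0,y_1,\dots,y_i$ supplies $|u_i|^{\beta\binom{i+1}2}$. The conditional density is therefore proportional to $\prod_i|u_i|^{\gamma_{i+1}}\mathcal G(u)$, where

$$
\mathcal G=\prod_{1\le i<j\le m}|1-u_i\cdots u_{j-1}|^\beta
\prod_{0\le i<j\le m}\Big(\frac{\sigma(y_i-y_j)}{y_i-y_j}\Big)^\beta
\prod_{i=1}^me^{\beta V(y_i/r)} .
$$

Here $y_0=0$ and $V(t)=\sum_{\rm outer}\log|\sigma(y-rt)|$.

This function is regular with constant $1+S$. Indeed, any product of the $u_i$ that contains a variable of modulus at most $\frac34$ itself has modulus at most $\frac34$. The factors of the first kind that depend on this variable thus stay away from their zeros. The logarithms of the factors of the second kind have bounded derivatives. For $|t|\le\frac34$ and $d\ge2$,

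$$
|V^{(d)}(t)|\le C_d\sum_{\rm outer}(r/|y|)^d\le C_dS,
$$

while $|V'(0)|\le S$.

The conditional mean of $|y_l|^s$ is $r^s$ times a normalized integral (18), with

$$
z_i=\gamma_{i+1}+1+s\quad(i\ge l),\qquad z_i=\gamma_{i+1}+1\quad(i<l). \tag{21}
$$

This gives the stated poles and orders.

Apply (19) with $2d\ge D$ in the variables $i\ge l$. The additional powers $|u_i|^{s+2d}$ have modulus at most one. The integrand is then bounded by $C(1+S)^{2dn_0}$ times the conditional density. Away from the zeros of the denominators in (19), the conditional mean is at most

$$
C\,r^{-D}(1+S)^{2dn_0}.
$$

The maximum principle extends this bound across the removable singularities. Its average is bounded uniformly in $N$, by Lemma 3 and the Cauchy–Schwarz inequality. ∎

By Theorem 1, $\mathcal M_N$ converges for $\mathrm{Re}\,s>0$. By Vitali's theorem its limit $\mathcal M$ has the properties of Lemma 4, and the principal parts converge.

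The function

$$
\widetilde{\mathcal M}(s)=2\int_0^\infty x^s\chi(2\pi x)R_\beta(x)\,dx
$$

differs from $\mathcal M$ by an entire function bounded in vertical strips. By Lemma 2(a) and integration by parts, it decays faster than any power on the line $\mathrm{Re}\,s=1$. In any strip its poles can be removed by a polynomial factor. The Phragmén–Lindelöf convexity theorem then gives the same decay in every vertical strip.

The contour in the Mellin inversion formula can therefore be moved to the left, also after differentiation in $x$. The residues give (16).

### 3.2 The amplitudes

For $n=2$, formula (17) follows from (9). Let $\beta$ be irrational, $n\ge3$, $m=n-2$ and $s_0=-1-\gamma_n$. The residue of $\mathcal M$ at $s_0$ is $2A_n$, and it is the limit of the residues of $\mathcal M_N$.

Fix $N>n$. Up to an entire function, $\mathcal M_N(s)=\sum_l\langle|y_l|^s\rangle$. Use the coordinates (20) for all $N-1$ levels, with $r=N/2$. The corresponding $\mathcal G$ is regular, now with a constant depending on $N$.

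At $s_0$ the shifted parameters (21) equal $\gamma_{i+1}-\gamma_n$. They are irrational unless $i=n-1$, and they are positive for $i\ge n$. Hence the pole comes only from $u_{n-1}=0$, in the terms $l\le n-1$.

On this hyperplane the integral factorizes. The power $|y_n|^{\gamma_n+1}$ coming from the nearer levels cancels against $|y_n|^{s_0}$. The integral over $y_n,\dots,y_{N-1}$ is then the convergent one that defines $c_n^N$ in (4), with $n$ levels at the origin. It follows that

$$
A_n=(2\pi)^{\beta\binom n2}c_n\,J(\beta), \tag{22}
$$

where

$$
J(\beta)=\sum_{l=1}^{n-1}\int_{|t_1|<\dots<|t_m|<t_{n-1}=1}|t_l|^{s_0}\prod_i|t_i|^\beta\prod_{i<j}|t_i-t_j|^\beta\,dt_1\cdots dt_m .
$$

These integrals are defined by the continuation (18), in the coordinates $t_i=u_i\cdots u_m$.

Now regard $J$ as a function of $\beta$, with $s_0=-1-\gamma_n(\beta)$. The factor $\prod|1-u_i\cdots u_{j-1}|^\beta$ is singular only at collisions of at most $n-1$ points. It is thus integrable and regular for $\mathrm{Re}\,\beta>-2/(n-1)$. So $J$ is meromorphic in this half plane, with poles only at rational points. In the interval

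$$
-\frac2{n-1}<\beta<-\frac2{n+1} \tag{23}
$$

all the parameters $z_i$ are positive, and the integrals converge. It suffices to evaluate $J$ at irrational points of (23).

The integrand is homogeneous of degree $-(n-1)$ in $t_1,\dots,t_{n-1}$, so it defines a measure on projective space. Symmetrizing, and passing to the chart where the distinguished variable equals one, gives

$$
J=\frac1{m!}\int_{\mathbb R^m}\prod_i|t_i|^\beta|1-t_i|^\beta\prod_{i<j}|t_i-t_j|^\beta\,dt
=\sum_{i+j+k=m}J_{i,j,k}.
$$

Here $J_{i,j,k}$ is the integral over ordered variables, of which $i$ lie in $(-\infty,0)$, $j$ in $(0,1)$ and $k$ in $(1,\infty)$. Selberg's formula [4] gives

$$
J_{0,m,0}=\prod_{j=1}^m\frac{\Gamma(1+(j+1)\theta)^2\,\Gamma(j\theta)}{\Gamma(2+(n+j)\theta)\,\Gamma(\theta)} . \tag{24}
$$

To find the other terms, fix $m-1$ variables with occupation numbers $i,j,k$. The function $t^\beta(t-1)^\beta\prod_l(t-t_l)^\beta$ of the last variable is analytic in the upper half plane. By (23), $\beta>-1$ and $\beta(n-1)<-1$, so its integral along the real line vanishes. Its phase changes by the factor $q^{-2}$, with $q=e^{i\pi\theta}$, at each singular point. Integrating over the fixed variables and summing the phases yields

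$$
[i+1]\,J_{i+1,j,k}+q^{-(i+j+2)}[j+1]\,J_{i,j+1,k}+q^{-(i+2j+k+4)}[k+1]\,J_{i,j,k+1}=0 .
$$

The integrals are real and $i+j+k=m-1$. Therefore

$$
[i+1]J_{i+1,j,k}:[j+1]J_{i,j+1,k}:[k+1]J_{i,j,k+1}=[m+1-i]:[-m-3-j]:[m+1-k].
$$

Write $\binom Xj_q=\prod_{l=0}^{j-1}[X-l]/[l+1]$. These ratios show that

$$
J_{i,j,k}=J_{0,m,0}\,\binom{m+1}i_q\binom{-m-3}j_q\binom{m+1}k_q\Big/\binom{-m-3}m_q . \tag{25}
$$

For a positive integer $X$ the $q$-binomial theorem states

$$
\sum_j\binom Xj_qz^j=f_X(z):=\prod_{l=0}^{X-1}(1+q^{X-1-2l}z),\qquad
\sum_j\binom{-X}j_qz^j=\frac1{f_X(z)} .
$$

The sum of the triple products in (25) is thus the coefficient of $z^m$ in

$$
\frac{f_{m+1}(z)^2}{f_{m+3}(z)}=\frac{f_{m+1}(z)}{(1+q^nz)(1+q^{-n}z)} .
$$

The polynomial part of this function has degree $m-1$, so only its two poles contribute. They give

$$
2\,\mathrm{Re}\,\frac{(-q^n)^m\prod_{j=1}^{n-1}(1-q^{-2j})}{1-q^{-2n}}
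=2(-2)^m\cos\frac{\pi\gamma_n}2\;\frac{[1][2]\cdots[n-1]}{[n]} .
$$

Finally, $\binom{-m-3}m_q=(-1)^m\prod_{j=1}^m[n+j]/[j]$. Together with (24) and (25) this evaluates $J$ on (23), and hence everywhere by continuation. Substitution in (22) gives (17), and Theorem 2 is proved. ∎

As a test, (17) gives $A_3\to\pi^4/135$ as $\beta\to1$. This is the first even term of the known series $R_1=\frac{\pi^2}6x-\frac{\pi^4}{60}x^3+\frac{\pi^4}{135}x^4+\cdots$ [3].

### 3.3 The long time limit

**Theorem 3.** *For every $\beta>0$, the function $I_\beta$ is smooth outside the integers, and continuously differentiable for all large $\tau$.*

*(i) If $\beta$ is an even integer, $I_\beta$ vanishes for $\tau>\beta/2$, and on no larger open half line.*

*(ii) For every other $\beta$,*

$$
I_\beta(\tau)=\frac{c_2\,\Gamma(\beta)}\pi\,\sin\frac{\pi\beta}2\;\tau^{-\beta}\,(1+o(1)),\qquad\tau\to\infty . \tag{26}
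$$

*(iii) For every $\beta$ there is an asymptotic expansion*

$$
I_\beta(\tau)\sim\sum_{\gamma\in E_\beta}\tau^{-\gamma}\,\widetilde Q_\gamma(\log\tau), \tag{27}
$$

*with polynomials $\widetilde Q_\gamma$ of degree less than the multiplicity of $\gamma$. Its termwise derivative is the expansion of $K_\beta-1$. If $\beta$ is irrational, the coefficient of $\tau^{-\gamma_n}$ is*

$$
\pi^{1-n}\,b_n\,\Gamma(\gamma_n)\sin\pi\gamma_n, \tag{28}
$$

*which is nonzero for every $n\ge2$.*

*Proof.* By (1) and (9),

$$
I_\beta(\tau)=\frac{c_2}\pi\int_0^\infty\lambda^{\beta-1}\,\Phi(\lambda)\sin\lambda\tau\,d\lambda . \tag{29}
$$

Insert $1=\chi+(1-\chi)$. The first part is smooth in $\tau$. Lemma 2(b), with $s=\beta-1$ and $s=\beta$, gives the stated regularity of the second part. It also shows that this part and its derivative decay faster than any power.

In the first part substitute (16). After sufficiently many terms, the remainder and any prescribed number of its derivatives vanish at the origin. Its transform then decays as any prescribed power. Each term is transformed by the standard formula [17]

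$$
\int_0^\infty\chi(2\pi x)\,x^{\gamma-1}\sin(2\pi\tau x)\,dx
=\Gamma(\gamma)\sin\frac{\pi\gamma}2\;(2\pi\tau)^{-\gamma}+O(\tau^{-\infty}),
$$

which may be differentiated in $\gamma$ and in $\tau$. This proves (27), and turns (17) into (28). For irrational $\beta$ no factor in (28) vanishes. The smallest exponent, $\gamma=\beta$, always has multiplicity one, so (9) gives (26).

For even $\beta$, let $w$ be the law of $Y$, regarded as a distribution. Then (29) says

$$
I_\beta=(-1)^{\beta/2}\,c_2\,w^{(\beta-1)} .
$$

The stationary chain stays in $|k|\le\theta$, so $|Y|\le\theta$ and $I_\beta$ vanishes for $\tau>\theta$. If it vanished on $(\theta-\epsilon,\infty)$, then $w$ would be a polynomial there, and hence zero. But with positive probability the chain starts at $\theta$ and stays there long enough to make $Y>\theta-\epsilon$. ∎

## 4 Summary and Discussion

The friction integral (1) was studied for all $\beta>0$ in the infinite circular ensemble, without a surmise for the level spacings. By Theorem 1, for $\tau\ne0$,

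$$
K_\beta(\tau)-1=c_2\Big(-\frac{d^2}{d\tau^2}\Big)^{\beta/2}w(\tau),
$$

where $w$ is the law of an exponentially weighted time average of the chain (6).

This accounts for the difference between the ensembles noticed in [2]. For even $\beta$, take $\beta$ white and $\beta$ black balls and place $\beta$ of them in each of two urns. Exchange every pair of balls from different urns at unit rate. The number of white balls in the first urn is then $\beta/2+\xi_t$. An urn cannot overflow, so $w$ is supported in $|\tau|\le\beta/2$. The operator acting on $w$ is local, so the friction ends at that time.

For all other $\beta$ both properties fail. The jump rates vanish at $\pm\beta/2$, which are not integers, so the chain steps over these walls. The fractional derivative is nonlocal and produces the tail (26). The orthogonal ensemble is of this kind, and for it (26) gives the value $1/(12\tau)$ of [2]. For $2<\beta<4$, $6<\beta<8$ and so on, the friction integral is negative at long times.

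The leading decay comes from pairs of close levels, as was argued in [2]. Larger clusters first appear at the order $\tau^{-3\beta-1}$, and for irrational $\beta$ clusters of every size contribute.

At even $\beta$ the Gaussian decay found from the surmise does not describe the true nearest neighbor contribution. For $\beta=2$ the first odd term of the exact spacing density is $-\pi^6x^7/4050$ [3]. Nearest neighbors alone therefore give a tail of order $\tau^{-7}$, which the other pairs cancel exactly.

The expansions (16) and (27) are asymptotic, and their convergence is not claimed. For rational $\beta$ different clusters may share an exponent, and the resulting coefficients were not evaluated. The interpretation of $I_\beta$ as friction rests on the assumptions of [2]: the leading adiabatic correction, and matrix elements independent of the spectrum. The statements about $R_\beta$ and $K_\beta$ do not depend on them.
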